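# Replaying Closed-Loop Experiments from Noisy Offline Data: a Prior-Free Separation Principle for Gaussian ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized data-driven predictive controllers are usually tuned through closed-loop experiments on the plant. We show that, for ARX plants with Gaussian innovations of unknown covariance, these experiments can be generated from offline data. When the recorded regressors are independent of the recorded noise, a recursion that *subtracts* each simulated sample from the least squares statistics reproduces the closed-loop law of the true plant exactly, for any controller and without a prior. It can take as many steps as there are residual degrees of freedom, provided the Gram matrix of the simulated regressors stays below that of the data. No exact simulator can go beyond this Gram bound. For a single trajectory that passes a checkable regularity condition, the replay remains valid up to an explicit error, exponentially small in the number of data blocks set aside.

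As an application, consider $M$ linear controllers designed on separate data, with normalized noise and cost weights. We select, with high probability, a stabilizing one whose infinite-horizon cost is within $\varepsilon(1+J^\star)$ of the best cost $J^\star$ among those with a fixed stability margin. The Gram matrix of the data only needs smallest eigenvalue of order $d+\varepsilon^{-2}\log M$, where $d$ is the regressor dimension. This order is optimal when $\log M$ is at most a small multiple of $d$.

## 1 Introduction

Data-driven predictive control (DDPC) rests on the fundamental lemma [25], which turns a noise-free record into a perfect simulator of the plant, also in closed loop [21]. This property is lost with noisy data. Schemes such as DeePC [5, 8] and $\gamma$-DDPC [2] then need regularization, and the weights are commonly chosen by trying them on the plant.

Chiuso, Fabris, Breschi and Formentin [4] set out to remove this step. Inspired by Akaike's Final Prediction Error [1], they introduced the Final Control Error (FCE), the posterior mean of the finite-horizon open-loop cost. Their separation principle states that the FCE depends on the data only through an estimated predictor and its uncertainty. In their simulations, minimizing the FCE does at least as well as competitors tuned by an oracle with access to closed-loop experiments. The Bayesian viewpoint has since been extended to nonlinear and recursive settings [3, 11].

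A posterior mean, however, does not say how a controller will behave in closed loop with the one plant at hand, and the best tuning depends on that plant [13]. We therefore ask whether noisy offline data can replace the closed-loop oracle itself. The contributions are the following.

- We prove a *prior-free, closed-loop separation principle* (Theorem 1). For Gaussian ARX plants and exogenous regressors, the least squares estimate, its Gram matrix and its residual covariance suffice to generate closed-loop trajectories of the *true* plant. The controller may be nonlinear, constrained or adaptive.
- We find the *exact limit* of such simulation (Theorems 1 and 2). A trajectory no longer than the residual degrees of freedom can be reproduced if and only if its Gram matrix is dominated by that of the data.
- We extend the construction to a *single trajectory*, recorded in open or closed loop, under a condition that can be checked on the data and with an explicit error (Theorem 3). For stationary Gaussian data the fraction of information lost tends to zero.
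- We solve the *offline tuning problem* for controllers designed on separate data (Theorems 4–6). For linear controllers the guarantee includes stability, and it has the optimal dependence on dimension, accuracy and number of candidates.

The closest earlier result is due to Hansen and Torgersen [12], who ordered *nonadaptive* linear normal experiments by their information matrices. Theorems 1 and 2 are a pathwise version for experiments with feedback, in which the design depends on the simulated noise. Unbiased estimation of Gaussian densities [10] is a related static idea. Replay methods for bandits and reinforcement learning [18, 20] reuse individual samples whose actions or states match the simulated ones. Section 5 builds on sampling up to a fixed information level [14, 16] and on predictable debiasing weights [7].

In control, the stochastic fundamental lemma of [23] needs recorded or estimated disturbances. Other approaches use an estimated predictor with an error description [19, 26] or a confidence set [6]. Bounds for plug-in off-policy evaluation contain a dimension-dependent remainder [9]. To our knowledge, none of these reproduces the closed-loop law from finitely many noisy samples.

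Section 2 formulates the problem and Section 3 states the assumptions. Section 4 contains the separation principle, and Section 5 treats single trajectories. Section 6 addresses tuning. Section 7 compares the result with the FCE, and Section 8 concludes. Longer proofs are in the Appendix.

**Notation.** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, $A^\dagger$ the pseudo-inverse, and $\preceq$ the semidefinite order. Matrix square roots are symmetric. The standard normal distribution function is $\Phi$, and $C$ is a sufficiently large absolute constant.

## 2 From closed-loop tuning to offline replay

Consider a plant with input $u(t)\in\mathbb R^m$ and output $y(t)\in\mathbb R^p$. Let $z(t)$ stack $y(t)$ and $u(t)$, and let $\xi(t)\in\mathbb R^d$, $d=\rho(m+p)$, stack $z(t-1),\dots,z(t-\rho)$. The plant is

$$y(t)=\Theta\,\xi(t)+e(t),\tag{1}$$

with $\Theta\in\mathbb R^{p\times d}$ unknown.

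**Definition 1.** An *experiment* of length $n$ consists of a random seed $\omega$, independent of the noise, and measurable maps $\pi_t$. It generates

$$\xi_t=\pi_t(\omega,y_1,\dots,y_{t-1}),\qquad y_t=\Theta\xi_t+e_t,\qquad t=1,\dots,n.$$

Its *record* is $(\omega,y_1,\dots,y_n)$, and its Gram matrices are $G_t:=\sum_{s\le t}\xi_s\xi_s^\top$. A *test* is an experiment whose maps and seed distribution are known and do not depend on the plant.

Running any causal controller on (1), from a specified initial window and with a specified reference, is a test. So is a sequence of such runs in which each controller is chosen after seeing the previous results.

**Problem 0 (Oracle tuning).** Given $M$ controllers, run a test of each on the plant and keep the one with the smallest observed cost.

We wish to solve Problem 0 using only offline data.

**Definition 2.** A *simulator* of a test is a randomized function of the data that either returns a record or aborts. It is *faithful* if, for every plant, it can be coupled with a genuine run of the test so that the two records coincide whenever it does not abort.

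For a faithful simulator, the probability of every event differs from its true value by at most the probability of aborting.

**Problem 1 (Offline replay).** Find a faithful simulator that aborts as rarely as possible.

## 3 Assumptions on the plant and the data

**Assumption 1.** The innovations are independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda\succ0$ unknown.

This assumption holds throughout. No prior, norm bound or stability condition is imposed on $\Theta$. The data are $N$ pairs of regressors and outputs, arranged as the columns of $Z\in\mathbb R^{d\times N}$ and $Y=\Theta Z+E$.

**Assumption 2.** The regressors are *exogenous*: $Z$ is independent of $E$, and is treated as fixed. Moreover $ZZ^\top\succ0$ and $N>d$.

Exogeneity holds when each pair comes from a separate run. It also holds for the Hankel matrices of one open-loop trajectory if the regressor contains only past inputs, which is the Output Error case of [4]. Section 5 removes it.

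The least squares statistics are

$$V:=ZZ^\top,\qquad \hat\Theta:=YZ^\top V^{-1},\qquad S:=(Y-\hat\Theta Z)(Y-\hat\Theta Z)^\top,\qquad \nu:=N-d.\tag{2}$$

**Definition 3.** A pair $(\hat\Theta,S)$ is an *exact summary of size* $(V,\nu)$ if $(\hat\Theta-\Theta)V^{1/2}$ has independent $\mathcal N(0,\Lambda)$ columns, and $S$ is an independent Wishart matrix with scale $\Lambda$ and $\nu$ degrees of freedom.

Under Assumption 2, (2) is an exact summary. Conversely, given an exact summary, choose $F\in\mathbb R^{p\times\nu}$ with $FF^\top=S$ and an independent, uniformly distributed orthogonal matrix $O$. Then $Z=[V^{1/2}\ \ 0]$ and $Y=[\hat\Theta V^{1/2}\ \ FO]$ satisfy Assumptions 1 and 2. We use the two descriptions interchangeably.

**Remark 1 (Predictors of infinite order).** Suppose that (1) omits a term $\Delta_t$ depending on the remote past, as allowed in [4]. By the chain rule for relative entropy and Pinsker's inequality, the law of any experiment differs from its law under (1) by at most $\frac12\big(\mathbb E\sum_t\|\Lambda^{-1/2}\Delta_t\|^2\big)^{1/2}$ in total variation. This error is paid once for the data and once for the test.

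## 4 A prior-free separation principle

Draw a uniformly distributed orthonormal basis $q_1,\dots,q_\nu$ of $\ker Z$, independently of everything else, and set $\epsilon_t:=Yq_t$.

**Algorithm 1 (Replay).** Start from $V_1=V$ and $U_1=\hat\Theta V$. For $t=1,\dots,n$:

1. Compute $\xi_t=\pi_t(\omega,y_1,\dots,y_{t-1})$. Abort unless $\xi_t\xi_t^\top\preceq V_t$.
2. With $h_t:=\xi_t^\top V_t^\dagger\xi_t$, set
$$y_t=U_tV_t^\dagger\xi_t+\sqrt{1-h_t}\;\epsilon_t.\tag{3}$$
3. Remove the new sample from the statistics:
$$V_{t+1}=V_t-\xi_t\xi_t^\top,\qquad U_{t+1}=U_t-y_t\xi_t^\top.\tag{4}$$

**Theorem 1 (Separation principle).** *Let Assumptions 1 and 2 hold, and consider any test of length $n\le\nu$. For every $(\Theta,\Lambda)$, Algorithm 1 can be coupled with a genuine run of the test so that the two coincide at every time $t$ with $G_t\preceq V$. It is therefore faithful, and it aborts exactly when the genuine run violates*

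$$G_n\preceq V.\tag{5}$$

*Its conditional law given the data depends only on $(\hat\Theta,V,S,\nu)$.*

**Proof.** We show by induction that, until the algorithm aborts, there are orthonormal vectors $g_1,\dots,g_t$ in $\mathcal H_t:=\operatorname{range}Z^\top+\operatorname{span}(q_1,\dots,q_t)$ such that

$$Zg_s=\xi_s,\qquad Yg_s=y_s,\qquad s\le t.\tag{6}$$

Assume this up to time $t-1$, and let $P_t:=I-\sum_{s<t}g_sg_s^\top$. By (4), $V_t=V-G_{t-1}=ZP_tZ^\top$ and $U_t=YP_tZ^\top$. The check in step 1 is thus $G_t\preceq V$. If it is passed, then $\xi_t\in\operatorname{range}V_t$ and $h_t\le1$. Define

$$g_t:=P_tZ^\top V_t^\dagger\xi_t+\sqrt{1-h_t}\;q_t.$$

The first term lies in $\mathcal H_{t-1}$, is orthogonal to $g_1,\dots,g_{t-1}$, and has squared norm $h_t$. The vector $q_t$ is orthogonal to $\mathcal H_{t-1}$. Hence $g_1,\dots,g_t$ are orthonormal, and substitution gives (6). In particular,

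$$y_t=\Theta\xi_t+Eg_t.$$

Let $\mathcal F_t$ be generated by $\omega$, the basis $(q_s)$ and $Eg_1,\dots,Eg_t$. The vectors $\xi_t$ and $g_t$, and the decision to abort at time $t$, are $\mathcal F_{t-1}$-measurable.

We claim that, given $\mathcal F_{t-1}$, the matrix $EP_t$ has the law of $E'P_t$, where $E'$ is an independent copy of $E$. This is true for $t=1$. If it holds at time $t$, then $Eg_t$ and $EP_{t+1}$ are projections of this Gaussian matrix on orthogonal, $\mathcal F_{t-1}$-measurable subspaces. They are conditionally independent, $Eg_t$ is $\mathcal N(0,\Lambda)$, and the claim holds at time $t+1$.

Thus each $Eg_t$ is a fresh innovation. After an abort, continue the test on the true plant with new independent innovations. The result is a genuine run, which gives the coupling.

Finally, $[\epsilon_1\cdots\epsilon_\nu]$ has the conditional law of the matrix $FO$ of Section 3, which depends only on $S$ and $\nu$. ∎

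Condition (5) cannot be relaxed by any other method.

**Theorem 2 (Converse).** *Let Assumptions 1 and 2 hold. The following statements apply even to simulators that know $\Lambda$.*

*(i) Almost surely, a faithful simulator never returns a record violating (5). Hence, for $n\le\nu$, Algorithm 1 has the smallest abort probability for all plants simultaneously.*

*(ii) Let $a\ne0$, $v:=a^\top Va$, $\beta^\top\Lambda^{-1}\beta=1$ and $\eta>0$. Suppose that $a^\top G_na\ge(1+\eta)v$ with probability at least $1-\delta$ under both $\Theta_0$ and $\Theta_1:=\Theta_0+2\beta a^\top/\sqrt v$. Then, for one of these two plants, the output law of any given simulator is at total variation distance at least $\Phi(\sqrt{1+\eta})-\Phi(1)-\delta$ from the true law.*

**Proof.** See the Appendix. ∎

Part (i) solves Problem 1. Part (ii) shows that the boundary remains when only approximate simulation near one plant is required.

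### 4.1 On the fundamental lemma with noisy data

Equation (6) is the relation used by DeePC. There, $Eg$ is a prediction error, to be reduced by penalizing $g$. Here the vectors $g_t$ are chosen orthonormal, so that the same term supplies the process noise of the new experiment.

Without noise, a trajectory can be generated from the data when $\operatorname{range}G_n\subseteq\operatorname{range}V$. With Gaussian noise, range inclusion is replaced by the semidefinite order (5).

The proofs of Theorems 1 and 2 do not use the structure of $\xi_t$. They also apply when the regressor is any known nonlinear function of the past.

## 5 The single-trajectory case

Along one ARX trajectory, later regressors depend on earlier innovations, and (2) need not be an exact summary. It becomes one if the final Gram matrix is fixed in advance.

**Lemma 1.** *For $t=1,\dots,n$, let $w_t$ be $\mathcal F_{t-1}$-measurable, and let $e_t\sim\mathcal N(0,\Lambda)$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Suppose that $\sum_tw_tw_t^\top=V$ almost surely, with $V$ deterministic. Then $\big(\sum_te_tw_t^\top,\ \sum_te_te_t^\top\big)$ has the same law as for deterministic vectors $w_t$ with the same $V$ and $n$.*

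**Proof.** Take a matrix $H$ and a symmetric $P$ with $\Lambda^{-1}+P\succ0$, and put $T:=H^\top(\Lambda^{-1}+P)^{-1}H$. Then

$$\mathbb E\big[\exp(e_t^\top Hw_t-\tfrac12e_t^\top Pe_t)\mid\mathcal F_{t-1}\big]=\det(I+\Lambda P)^{-1/2}\exp(\tfrac12w_t^\top Tw_t).$$

Dividing each exponential by its conditional mean and multiplying over $t$ gives a martingale of mean one. The product of the conditional means is the constant $\det(I+\Lambda P)^{-n/2}\exp(\frac12\operatorname{Tr}TV)$. This constant is therefore the joint Laplace transform, and it involves the $w_t$ only through $V$ and $n$. ∎

We use the end of the trajectory to manufacture $d$ extra samples that bring the Gram matrix to a predetermined value. Fix positive integers $b,\ell,k$, and split $N=(\ell+k+1)b+kd$ consecutive samples, in this order, into:

- a pilot block of length $b$, with Gram matrix $V_0$;
- a main block $(Z,Y)$ of length $\ell b$;
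- for $j=1,\dots,k$, a long block $(Z_j,Y_j)$ of length $b$, followed by a short block $(Z_j',Y_j')$ of length $d$.

Write $|R|:=\|V_0^{-1/2}R\|$. The data are called *regular* if $V_0\succ0$ and, for all $j$,

$$(\ell-\tfrac18)V_0\preceq ZZ^\top\preceq(\ell+\tfrac18)V_0,\qquad \tfrac34V_0\preceq Z_jZ_j^\top\preceq\tfrac54V_0,\qquad |Z_j'|\le\tfrac18.\tag{7}$$

For regular data, set $V:=(\ell+\frac18)V_0$ and $R_1:=(V-ZZ^\top)^{1/2}$. With $c_j=\frac34$ for $j<k$ and $c_k=1$, compute

$$W_j:=Z_j^\top V_0^{-1}R_j,\qquad W_j':=(c_jI-W_j^\top W_j)^{1/2},\qquad R_{j+1}:=2(R_j-Z_jW_j-Z_j'W_j').$$

Let $\Xi$ be an independent standard Gaussian $p\times d$ matrix, and define

$$Y^+:=\sum_{j=1}^k2^{1-j}(Y_jW_j+Y_j'W_j')+2^{-k/2}\,\Xi.$$

The *corrected summary* is (2), computed from the regressors $[Z\ \ R_1]$ and the outputs $[Y\ \ Y^+]$.

**Theorem 3.** *Let Assumption 1 hold, and let the data come from any experiment. Condition on the past up to the end of the pilot block, and suppose $V_0\succ0$. On an enlarged probability space there is an exact summary of size $(V,\ell b)$ such that the probability that the data are regular and the corrected summary differs from it is at most*

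$$\delta_k:=2^{-k/2}\|\Theta V_0^{1/2}\|_F+2^{-k}\sqrt d\,\|\Lambda^{-1}\|_F.$$

**Proof.** See the Appendix. ∎

Run Algorithm 1 on the corrected summary, and abort if (7) fails. The resulting simulator is faithful outside one event of probability $\delta_k$, however many tests are replayed. The data may have been collected under unknown nonlinear feedback. Stationarity is needed only to predict that (7) will hold.

**Proposition 1.** *Let $\xi(t)$ be a stationary zero-mean Gaussian process with covariance $\Sigma\succ0$ and spectral density at most $\tau\Sigma$, normalized so that $\tau=1$ for white noise. If $b\ge C\ell^2\tau\,(d+\log(2k/\delta))$, then with probability at least $1-\delta$ the data are regular and $\ell b\,\Sigma\preceq V\preceq2\ell b\,\Sigma$.*

**Proof.** See the Appendix. ∎

**Remark 2 (The price of one trajectory).** With $\ell=1$, it suffices to take $k$ logarithmic in the reciprocal of the target error and in the coefficients of $\delta_k$. A single trajectory then costs a logarithmic factor in length. For a fixed plant and a fixed stationary experiment, take instead $k\approx N^{1/5}$ and $\ell\approx N^{1/4}$. Then $V\succeq(1-o(1))N\Sigma$ and $\nu=(1-o(1))N$, with total failure probability exponentially small in $N^{1/5}$.

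## 6 Tuning without closed-loop experiments

Consider $M$ candidate controllers, for instance DeePC, $\gamma$-DDPC and FCE designs over a grid of weights and priors. Throughout this section they are independent of an exact summary of size $(V,\nu)$. In the single-trajectory case they may depend on everything up to the end of the pilot block. The failure probabilities, and the expectation bound in Theorem 4, then increase by at most $\delta_k$ plus the probability that (7) fails.

Every replay restarts from the same summary. Different replays are dependent, but each has the correct law, and this suffices for a union bound.

### 6.1 Arbitrary controllers

Let candidate $j$ have a test with a loss in $[0,1]$ and expected loss $J_j$. The loss may be a clipped tracking cost or the indicator of a constraint violation.

Concatenate $r$ independent copies of this test, with total length at most $\nu$, and replay the result. Let $\hat J_j$ be the average loss, or $1$ after an abort. Let $\alpha_j$ be the probability that the genuine concatenated test violates (5), and let $\hat\jmath$ minimize $\hat J_j$.

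**Theorem 4.** *For every plant, with probability at least $1-\delta$, all candidates satisfy $J_j\le\hat J_j+\sqrt{\log(M/\delta)/(2r)}$. Moreover,*

$$\mathbb E\,J_{\hat\jmath}\le\min_j\,(J_j+\alpha_j)+\sqrt{\frac{\log M}{2r}}.$$

**Proof.** Let $\bar J_j$ be the average loss in the genuine run provided by Theorem 1. Then $\hat J_j\ge\bar J_j$ and $\mathbb E\hat J_j\le J_j+\alpha_j$. By Hoeffding's lemma, $J_j-\bar J_j$ is sub-Gaussian with variance proxy $1/(4r)$. A union bound proves the first claim.

For the second, note that $J_{\hat\jmath}\le\hat J_j+\max_i(J_i-\bar J_i)$ for each $j$. The expected maximum is at most $\sqrt{\log M/(2r)}$, whatever the dependence between its terms. ∎

Apart from $\alpha_j$, these are the Hoeffding bounds that the oracle of Problem 0 obtains from $Mr$ runs on the plant. The next lemma controls $\alpha_j$.

**Lemma 2.** *Suppose that $X=[\xi_1\cdots\xi_n]$ is an $L$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector. With probability at least $1-\delta$,*

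$$\|G_n\|\le8\,\|\mathbb EG_n\|+26L^2\big(d+\log(1/\delta)\big).$$

**Proof.** There is a $\frac12$-net of the unit sphere with at most $5^d$ points, and $\|X\|\le2\max_a\|a^\top X\|$ over this net. Each $\|a^\top X\|$ is $L$-Lipschitz, with mean at most $\|\mathbb EG_n\|^{1/2}$. Gaussian concentration and a union bound give

$$\|X\|\le2\|\mathbb EG_n\|^{1/2}+2L\sqrt{2d\log5+2\log(1/\delta)}.$$

Squaring proves the claim. ∎

Here $L$ is the incremental gain of the loop from whitened noise to regressors. It does not grow when independent runs are concatenated. The dimension and the length of the test therefore enter the required information *additively*.

### 6.2 Linear controllers and the infinite horizon

Without constraints and with zero reference, DDPC schemes with quadratic regularizers have the form $u(t)=K\xi(t)$. The closed loop is $\xi(t+1)=A_K\xi(t)+Be(t)$, where $B$ inserts $e(t)$ in the first $p$ coordinates. For a weight $0\preceq Q\preceq I$, define

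$$J(K):=\lim_{t\to\infty}\mathbb E\,\xi(t)^\top Q\,\xi(t)$$

if $A_K$ is Schur stable, and $J(K):=\infty$ otherwise. For $\kappa\ge1$, call $K$ *$\kappa$-stable* if $A_K$ is Schur stable and $\sup_{|\zeta|=1}\|(\zeta I-A_K)^{-1}\|\le\kappa$.

**Algorithm 2 (Offline selection).** For each candidate, replay two tests of length $n$, both starting from $\xi_1=0$.

1. Run the closed loop, adding an independent $\mathcal N(0,I_d)$ vector to the regressor after each step. Discard the candidate if the replay aborts or $\|G_n\|>70\kappa^2n$.
2. Run the unperturbed closed loop. Discard the candidate if the replay aborts. Otherwise set $\hat J:=n^{-1}\sum_t\xi_t^\top Q\xi_t$.

Return a surviving candidate $\hat K$ with the smallest $\hat J$.

The first test could not be applied to a physical plant, but it satisfies Definition 1 and can be replayed.

**Theorem 5.** *Let $\Lambda\preceq I$, let $\varepsilon,\delta\in(0,1)$, and suppose*

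$$n:=\big\lceil d+C\kappa^4\varepsilon^{-2}\log(4M/\delta)\big\rceil\le\nu.$$

*For every $\Theta$, both statements below hold with probability at least $1-\delta$.*

*(i) Every surviving candidate stabilizes the plant and satisfies $|\hat J-J|\le\frac\varepsilon3(1+J)$.*

*(ii) If $V\succeq70\kappa^2nI$ and some candidate is $\kappa$-stable, then a candidate is returned, and*

$$J(\hat K)\le J^\star+\varepsilon(1+J^\star),\qquad J^\star:=\min\{J(K_j):K_j\text{ is }\kappa\text{-stable}\}.\tag{8}$$

**Proof.** See the Appendix. ∎

Part (i) makes no assumption on the size of $V$ or on the candidate gains. For fixed $\kappa$ and $\delta$, part (ii) needs information of order $d+\varepsilon^{-2}\log M$. Both terms are necessary.

**Theorem 6.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $\rho=2$, $m=p$, $\Lambda=I$, $\varepsilon\le\frac14$ and $4\le M\le e^{(p-1)/16}$. Suppose that $V=sI$ with*

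$$s\le\max\Big\{\frac d8,\ \frac{\log M}{32\,\varepsilon^2}\Big\}.$$

*Then there are a weight $Q$ and $M$ candidates such that every selection rule violates (8) with probability at least $\frac14$, on some stable plant for which a $\kappa$-stable candidate exists.*

**Proof.** See the Appendix. ∎

Some functionals of a dense linear model can be estimated from $o(d)$ samples [15]. Theorem 6 shows that choosing a stabilizing controller requires information of order $d$.

## 7 Connection with the FCE and certainty equivalence

Take $\Lambda$ known and the non-informative prior of [4]. Sampling a closed-loop trajectory from the posterior predictive law then amounts to running (3)–(4) with fresh noise and with *all three minus signs replaced by plus signs*. Certainty equivalence drops the three corrections. The Bayesian and prior-free principles thus use the same statistics in opposite directions.

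Averaging the replay gives a closed-loop counterpart of Akaike's criterion.

**Proposition 2.** *Under the assumptions of Theorem 1, let $f$ be a bounded loss that takes one fixed value on all records violating (5), and assign that value to an abort. The conditional mean of $f$ over replays, given the data, is the minimum-variance unbiased estimator of the expected loss on the true plant.*

**Proof.** By Theorem 1 the estimator is unbiased and is a function of $(\hat\Theta,S)$. This statistic is sufficient and complete, because the model is a full exponential family with natural parameters $(\Lambda^{-1}\Theta,\Lambda^{-1})$. The Lehmann–Scheffé theorem applies. ∎

The difference is already visible after one step. Let $\Lambda$ be known and $h=\xi^\top V^{-1}\xi\le1$. The three methods evaluate $\mathbb E\|y_r-y\|^2$ as

$$\|y_r-\hat\Theta\xi\|^2+(1+\chi h)\operatorname{Tr}\Lambda,$$

with $\chi=-1$ for the replay, $\chi=0$ for certainty equivalence, and $\chi=1$ for the posterior mean. Their biases are $0$, $h\operatorname{Tr}\Lambda$ and $2h\operatorname{Tr}\Lambda$, respectively. The average of $h$ over the recorded regressors is $d/N$.

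This does not contradict [4]. The FCE is the appropriate design objective under its prior, whereas the replay evaluates a given design on the actual plant.

### 7.1 An example

Let $\rho=1$, $\Theta=0$, $\Lambda=I$ and $V=(p/h)I$, with $0<h<1$. Apply $u=0$ from rest. The true value of $\mathbb E\|y_n\|^2/p$ is $1$.

A model with output coefficient matrix $X$ predicts $\sum_{i=0}^{n-1}\|X^i\|_F^2/p$. Averaged over the data, $X$ has independent centered Gaussian entries. Their variance is $h/p$ under certainty equivalence and $2h/p$ under posterior sampling. All terms in Wick's formula are nonnegative, so the mean predictions are at least $\sum_{i<n}h^i$ and $\sum_{i<n}(2h)^i$.

The replay aborts only if a standard Gaussian $p\times(n-1)$ matrix has norm above $\sqrt{p/h}$. If $x:=\sqrt{p/h}-\sqrt p-\sqrt n$ is positive, this has probability at most $e^{-x^2/2}$.

For $p=1000$, $h=0.6$ and $n=20$, certainty equivalence predicts on average more than $2.49$ times the true cost, and the posterior more than $186$ times. The replay returns a genuine trajectory except with probability below $2\cdot10^{-5}$.

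## 8 Concluding remarks and future directions

For Gaussian ARX plants and exogenous regressors, an estimated predictor and its uncertainty reproduce closed-loop experiments on the true plant up to the exact limit (5). One validation record can thus replace the closed-loop tests of many candidates, including the verification of stability.

The results have limits. Exactness relies on Gaussian innovations, and the candidates must be designed on separate data. For a single trajectory, a small error and the regularity condition (7) remain. The constants and the powers of $\kappa$ have not been optimized, and no numerical study is reported. It is open whether the logarithmic factor in Remark 2 is necessary, and how closely non-Gaussian innovations can be replayed.

## Appendix

We use the following inequality of Laurent and Massart [17, Lemma 1]. If $g$ is a standard Gaussian vector and $H\succeq0$, then with probability at least $1-2e^{-x}$,

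$$|g^\top Hg-\operatorname{Tr}H|\le2\sqrt{x\,\|H\|\operatorname{Tr}H}+2x\|H\|.\tag{9}$$

**Proof of Theorem 2.**

*(i)* Fix $\Lambda$ and a vector $\beta$ with $\beta^\top\Lambda^{-1}\beta=1$. Suppose that a record violating (5) is returned with positive probability for some $\Theta$. The data laws are mutually absolutely continuous, so this also happens for $\Theta=0$.

By countability, there are a rational vector $a$ and constants $\eta,D,c>0$ with the following property. Under $\Theta=0$, with probability at least $c$, the data satisfy $|\beta^\top\Lambda^{-1}YZ^\top a|\le D$ and the returned record belongs to

$$\mathcal A:=\Big\{a^\top G_na\ge v+\eta,\ \ \Big|\sum_t\beta^\top\Lambda^{-1}y_t\,\xi_t^\top a\Big|\le D\Big\},\qquad v:=a^\top Va.$$

Now take $\Theta=s\beta a^\top$ with $s>0$. The likelihood ratio of the data with respect to $\Theta=0$ is $\exp(s\beta^\top\Lambda^{-1}YZ^\top a-s^2v/2)$. The simulator therefore returns a record in $\mathcal A$ with probability at least $c\exp(-sD-s^2v/2)$.

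The likelihood ratio of a genuine record is at most $\exp(sD-s^2(v+\eta)/2)$ on $\mathcal A$. Faithfulness thus requires $c\le\exp(2sD-s^2\eta/2)$, which fails for large $s$.

It follows that a faithful simulator returns a record with probability at most $\mathbb P(G_n\preceq V)$. Algorithm 1 attains this value.

*(ii)* The two data laws are Gaussian, with equal covariance and Mahalanobis distance $2$. Their total variation distance is $2\Phi(1)-1$, and a simulator cannot increase it.

For a genuine record, put $x_t:=a^\top\xi_t$ and $w:=(1+\eta)v$. Recursively, let $\theta_t$ be the largest number in $[0,1]$ such that $\sum_{s\le t}\theta_s^2x_s^2\le w$. Consider the statistic

$$T:=\sum_t\theta_tx_t\,\beta^\top\Lambda^{-1}(y_t-\Theta_0\xi_t).$$

Complete its noise term with one extra independent Gaussian summand, so that the squared weights add up to $w$. By Lemma 1 the completed term is $\mathcal N(0,w)$.

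On the event $a^\top G_na\ge w$, the extra summand vanishes. On that event the drift of $T$ is zero under $\Theta_0$, and it is $2\sum_t\theta_tx_t^2/\sqrt v\ge2w/\sqrt v$ under $\Theta_1$. Comparing $T$ with $w/\sqrt v$ gives two error probabilities, each at most $\Phi(-\sqrt{1+\eta})+\delta$.

The genuine laws are therefore at distance at least $2\Phi(\sqrt{1+\eta})-1-2\delta$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.**

*The recursion.* Suppose that the data are regular. Since $0\preceq V-ZZ^\top\preceq V_0/4$, we have $|R_1|\le\frac12$. If $|R_j|\le\frac12$, then $W_j^\top W_j\preceq\frac5{16}I$. Hence $W_j'$ is well defined, $\|W_j'\|\le1$, and

$$|R_{j+1}|\le2\big(\tfrac14|R_j|+|Z_j'|\big)\le\tfrac12.$$

Since $Z_jW_j+Z_j'W_j'=R_j-\frac12R_{j+1}$, the sum defining $Y^+$ telescopes:

$$Y^+=\Theta R_1+E^++D+2^{-k/2}\Xi,\qquad D:=-2^{-k}\Theta R_{k+1},\qquad E^+:=\sum_te_tw_t^\top.$$

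Here the $w_t^\top$ are the rows of $2^{1-j}W_j$ and $2^{1-j}W_j'$. Each $w_t$ is known before $e_t$ is drawn, and

$$\sum_tw_tw_t^\top=\sum_{j=1}^k4^{1-j}c_j\,I=I.$$

*Extension to all outcomes.* Use these weights until a completed block has violated (7), or until the next weight would violate $\sum w_tw_t^\top\preceq I$. Use zero weights afterwards. Then append $d$ fictitious innovations, whose weights are the columns of $(I-\sum w_tw_t^\top)^{1/2}$. Set $D=0$ for data that are not regular. Nothing changes for regular data.

Let $\mathcal F$ be the past up to the end of the main block. By Lemma 1, given $\mathcal F$, the matrix $E^+$ has independent $\mathcal N(0,\Lambda)$ columns.

*Removing the remainder.* Put $\tilde E:=E^++D+2^{-k/2}\Xi$. The matrix $\Xi$ is independent of $(E^+,D)$, and $\|D\|_F\le2^{-k}\|\Theta V_0^{1/2}\|_F$. Deleting $D$ therefore changes the conditional law of $\tilde E$ by at most $2^{-k/2}\|\Theta V_0^{1/2}\|_F$ in total variation.

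The remaining matrix has independent $\mathcal N(0,\Lambda+2^{-k}I)$ columns. Its relative entropy with respect to the law of $E^+$ is at most $\frac d4\,4^{-k}\|\Lambda^{-1}\|_F^2$.

By Pinsker's inequality and maximal coupling, there is a matrix $E^\ast$, independent of $\mathcal F$ and with independent $\mathcal N(0,\Lambda)$ columns, such that $\mathbb P(\tilde E\ne E^\ast)\le\delta_k$.

*The exact summary.* Take the regressors of the main block, replacing them by zero from the first time that their running Gram matrix would cease to be dominated by $V$. Append the $d$ columns of the square root of the remaining deficit. Drive these regressors with the innovations of the main block, followed by the columns of $E^\ast$.

This sequence is predictable, has length $\ell b+d$, and has Gram matrix $V$. Its statistics $\hat\Theta-\Theta$ and $S$ are functions of the pair in Lemma 1, so it yields an exact summary of size $(V,\ell b)$. It coincides with the corrected summary when the data are regular and $\tilde E=E^\ast$. ∎

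**Proof of Proposition 1.**

Let $G$ be the Gram matrix of $n$ consecutive regressors. For a unit vector $a$, the variables $a^\top\Sigma^{-1/2}\xi(t)$ have a covariance matrix with trace $n$ and norm at most $\tau$.

Apply (9) on a $\frac14$-net of the sphere and take a union bound over all blocks. With $x:=d+\log(2k/\delta)$ and an absolute constant $C_1$, with probability at least $1-\delta$ every block satisfies

$$\|\Sigma^{-1/2}G\,\Sigma^{-1/2}-nI\|\le C_1\big(\sqrt{\tau xn}+\tau x\big).$$

For the pilot, main and long blocks, the assumption on $b$ makes the relative error at most $1/(100\ell)$. For the short blocks it gives $G\preceq b\Sigma/100$. These estimates imply (7) and the bounds on $V$. ∎

**Proof of Theorem 5.**

By Theorem 1, it suffices to analyze genuine runs. Fix a candidate, write $A=A_K$, and set

$$x:=\log(4M/\delta),\qquad\gamma_0:=400\kappa^2,\qquad T:=\lceil4\gamma_0^2\rceil,\qquad\Gamma_T:=\sum_{s=0}^{T-1}A^s(A^s)^\top.$$

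*Step 1: candidates with $\|\Gamma_T\|>\gamma_0$ are discarded.* We use a block small-ball argument in the spirit of [24]. Choose a unit vector $a$ with $a^\top\Gamma_Ta>\gamma_0$.

In the first test, for $t>T$ and given $\xi_1,\dots,\xi_{t-T}$, the variable $a^\top\xi_t$ is Gaussian with variance at least $\gamma_0$. Hence the conditional mean of $\exp(-(a^\top\xi_t)^2/(2\gamma_0))$ is at most $2^{-1/2}$.

Split the times in $(T,n]$ into residue classes modulo $T$. Since $n\ge4T$, each class has at least $n/(2T)$ elements. Iterated conditioning within each class, and Hölder's inequality across classes, give

$$\mathbb E\exp\Big(-\frac{a^\top G_na}{2\gamma_0T}\Big)\le2^{-n/(4T)}.$$

By Markov's inequality,

$$\mathbb P\big(\|G_n\|\le70\kappa^2n\big)\le e^{7n/(80T)}\,2^{-n/(4T)}\le e^{-n/(12T)}\le e^{-x}.$$

*Step 2: the other candidates are uniformly stable.* Let $\|\Gamma_T\|\le\gamma_0$. Then $\|A^s\|^2\le\gamma_0$ for $s<T$. For every unit vector $a$ and every $s<T$, it follows that $\|a^\top A^{T-1}\|^2\le\gamma_0\|a^\top A^s\|^2$. Summing over $s$ gives $\|A^{T-1}\|^2\le\gamma_0^2/T\le\frac14$.

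Thus $A$ is Schur stable, and $\Gamma:=\sum_{s\ge0}A^s(A^s)^\top$ satisfies $\|\Gamma\|\le\gamma:=\frac43\gamma_0$. For $|\zeta|=1$ and $R:=(\zeta I-A)^{-1}$, the equation $\Gamma=I+A\Gamma A^\top$ yields

$$A^t\Gamma(A^t)^\top\preceq e^{-t/\gamma}\,\Gamma,\qquad RR^\ast=\zeta R\Gamma+\bar\zeta\,\Gamma R^\ast-\Gamma.$$

The second identity gives $\|R\|\le2\gamma$.

*Step 3: their costs are estimated accurately.* In the second test, the stationary covariance is at most $\Gamma$. Hence

$$0\le J-\mathbb E\,\xi_t^\top Q\xi_t\le\min\{J,\ d\gamma e^{-(t-1)/\gamma}\}.$$

Summing over $t$, and using $d,\gamma\le n$, we obtain

$$|J-\mathbb E\hat J|\le\frac{J\lceil\gamma\log(d\gamma)\rceil+2\gamma}{n}\le\frac{3\gamma(1+J)}{\sqrt n}.$$

Moreover, $n\hat J$ is a Gaussian quadratic form with $\|H\|\le4\gamma^2$ and $\operatorname{Tr}H\le nJ$. By (9), with probability at least $1-2e^{-x}$,

$$|\hat J-\mathbb E\hat J|\le4\gamma\sqrt{Jx/n}+8\gamma^2x/n.$$

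For $C$ large, each of these two errors is at most $\varepsilon(1+J)/6$. A union bound over the candidates proves (i), with failure probability at most $\delta/2$.

*Step 4: the best $\kappa$-stable candidate survives.* In either test of this candidate, Lemma 2 applies with $L^2\le2\kappa^2$ and $\|\mathbb EG_n\|\le2\kappa^2n$. Since $n\ge d+x$, it gives $\|G_n\|\le68\kappa^2n$ with probability at least $1-e^{-x}$.

If $V\succeq70\kappa^2nI$, this candidate therefore survives with probability at least $1-\delta/2$. Together with (i),

$$1+J(\hat K)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,(1+J^\star)\le(1+\varepsilon)(1+J^\star).\qquad∎$$

**Proof of Theorem 6.**

Let $Q$ select the first output, so that $J$ is its stationary variance. The law of $S$ does not depend on $\Theta$. A selection rule thus effectively observes $\Theta$ with independent $\mathcal N(0,1/s)$ errors in each entry.

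*The case $s\le d/8=p/2$.* For a unit vector $v$ and $a=\pm\frac12$, consider the plant

$$y(t)=a\,vv^\top y(t-1)+u(t-1)+e(t).$$

Take the two controllers

$$u(t)=-\tfrac34y(t-1)+c\,u(t-1),\qquad c=\pm\tfrac23,$$

repeated so as to obtain $M$ candidates.

The closed loop splits orthogonally into blocks of fixed size. Apart from zero roots, their characteristic polynomials are $\zeta^2-(a'+c)\zeta+a'c+\frac34$, with $a'=a$ along $v$ and $a'=0$ elsewhere.

If $ac>0$, the constant term along $v$ is $\frac{13}{12}$, and the loop is unstable. If $ac<0$, all blocks are stable. There are finitely many block types, so the controller is then $\kappa_0$-stable for an absolute $\kappa_0$. Satisfying (8) therefore requires finding the sign of $a$.

We apply the standard second-moment argument for rank-one perturbations [22]. Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$, and let $v'$ be an independent copy. Let $P_\pm$ be the resulting data laws, and $P_0$ the law for $a=0$. Since $v^\top v'$ is sub-Gaussian with variance proxy $1/p$,

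$$1+\chi^2(P_\pm\|P_0)=\mathbb E\exp\big(s(v^\top v')^2/4\big)\le\big(1-s/(2p)\big)^{-1/2}\le2/\sqrt3.$$

Each of $P_\pm$ is thus within $0.2$ of $P_0$ in total variation. Every rule has average error probability at least $0.3$.

*The case $s\le\log M/(32\varepsilon^2)$.* Choose unit vectors $v_1,\dots,v_M\in\mathbb R^{p-1}$ with pairwise inner products at most $\frac12$. They exist because a pair of normalized random sign vectors violates this bound with probability at most $e^{-(p-1)/8}$.

Split the output as $y=(y_1,\bar y)$. Plant $i$ is

$$\bar y(t)=\bar e(t),\qquad y_1(t)=4\varepsilon\,v_i^\top\bar y(t-2)+u_1(t-1)+e_1(t).$$

Candidate $j$ applies $u_1(t)=-v_j^\top\bar y(t-1)$ and sets the other inputs to zero. Every closed-loop matrix satisfies $A^4=0$ and $\|A\|\le2$. After enlarging $\kappa_0$, all candidates are $\kappa_0$-stable.

On plant $i$, candidate $j$ has cost $1+\|4\varepsilon v_i-v_j\|^2$. This is at most $2$ for $j=i$, and larger by at least $4\varepsilon$ for $j\ne i$. Hence (8) requires identifying $i$.

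For $i$ uniform, the mutual information between $i$ and the data is at most $s(4\varepsilon)^2/2\le\frac14\log M$. By Fano's inequality, the error probability is at least $1-\frac14-\log2/\log M\ge\frac14$. ∎
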